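# Dominated ℓ₁ Embeddings of Negative Type Metrics and Subsets of L₁

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A dominated $\ell_1$ embedding of a metric space is a random 1-Lipschitz map to the real line that preserves a fraction of every distance in expectation. Such maps are used to round relaxations of vertex and hypergraph cut problems. Bourgain's theorem gives distortion $O(\log n)$ for every $n$-point space, and Brinkman, Karagiozova, and Lee asked whether $o(\log n)$ is possible for metrics of negative type. We prove the following.

—Every $n$-point metric of negative type embeds into $\ell_1^{\mathrm{dom}}$ with distortion $O((\log n)^{3/4}\sqrt{\log\log n})$. This answers their question.

—Every $n$-point subset of $L_1$ embeds into $\ell_1^{\mathrm{dom}}$ with distortion $O(\sqrt{\log n\log\log n})$, which is optimal up to the factor $\sqrt{\log\log n}$.

—If the subset of $L_1$ has doubling dimension $O(\log n/(\log\log n)^2)$, the distortion is $O(\sqrt{\log n})$, which is optimal.

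**Keywords:** Metric embeddings, negative type, Lipschitz maps, vertex cuts

## 1. INTRODUCTION

Many cut relaxations are rounded by mapping a metric space to the real line at random and taking a level set. For edge cuts, it is enough that each edge be short in expectation. When vertices or hyperedges are cut, a whole set of points must have a short image at once. It is then natural to require that the map be Lipschitz with probability one.

For a finite metric space $(X,d)$, let $c_1^{\mathrm{dom}}(X)$ be the least $K$ for which some random map $F:X\to\mathbb R$ satisfies, for all $x,y\in X$,

1. $|F(x)-F(y)|\le d(x,y)$ with probability one, and
2. $\mathbb E|F(x)-F(y)|\ge d(x,y)/K$.

This parameter was introduced by Matoušek and Rabinovich [16]. Bourgain's embedding [4] shows that it is $O(\log n)$ for $n$-point spaces. It is at least the Euclidean distortion $c_2(X)$, and the ratio between the two can be essentially as large as $\sqrt{\log n}$ [16].

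**Metrics of negative type.** A metric $d$ has *negative type* if $\sqrt d$ is Euclidean. These are the metrics produced by the semidefinite relaxations of Sparsest Cut, and they include all subsets of $L_1$. Feige, Hajiaghayi, and Lee [11] showed that $\ell_1^{\mathrm{dom}}$ embeddings of such metrics can be used to round a semidefinite program for Vertex Sparsest Cut with arbitrary demands. Brinkman, Karagiozova, and Lee [5] proved that $c_1^{\mathrm{dom}}(X)=O(\sqrt{\log n})$ for series-parallel metrics, and posed the following problem as part of their Question 4.

QUESTION 1 ([5]). *Does every $n$-point metric of negative type embed into $\ell_1^{\mathrm{dom}}$ with distortion $o(\log n)$?*

To our knowledge, no improvement on Bourgain's bound was known even for subsets of $L_1$.

### 1.1 Results and related work

We answer Question 1 with a polynomial saving. Throughout, $n\ge3$.

THEOREM 1.1. *If $(X,d)$ is an $n$-point metric of negative type, then*
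$$c_1^{\mathrm{dom}}(X)=O\big((\log n)^{3/4}\sqrt{\log\log n}\big).$$

For subsets of $L_1$ we determine the exponent. Let $\dim(X)$ be the doubling dimension, that is, the least $\delta\ge1$ such that every ball can be covered by $2^\delta$ balls of half the radius.

THEOREM 1.2. *If $X$ is an $n$-point subset of $L_1$, then*
$$c_1^{\mathrm{dom}}(X)=O\Big(\min\Big\{\sqrt{\log n\log\log n},\ \sqrt{\log n}+\sqrt{\dim(X)}\,\log\log n\Big\}\Big).$$

**Lower bounds.** The Hamming cube has $c_2(X)=\Omega(\sqrt{\log n})$ [9]. So do the Laakso graphs [12], which have bounded doubling dimension and embed into $L_1$ with bounded distortion [13]. This gives the optimality claims in the abstract. We do not know whether the exponent $3/4$ in Theorem 1.1 is optimal.

**Euclidean distortion.** Following Arora, Rao, and Vazirani [2], the Euclidean distortion of negative type metrics was bounded by $O((\log n)^{3/4})$ [8] and then by $O(\sqrt{\log n}\log\log n)$ [1]. Chang, Naor, and Ren [7] obtained the sharp bound $O(\sqrt{\log n})$. Converting their embedding to a dominated one by the method of [16] gives back only $O(\log n)$. We use their single-scale theorem as a black box. Our contribution is in how the scales are combined.

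**Graph metrics.** Series-parallel metrics embed into $L_1$ with bounded distortion [13]. Theorem 1.2 therefore extends the $\ell_1^{\mathrm{dom}}$ bound of [5] to all of $L_1$, at a cost of $\sqrt{\log\log n}$. Granting the recently announced embedding of planar metrics into $L_1$ [17], it applies to those as well.

**Cut problems.** Through the rounding of [11] (see [5, Theorem 1.2]), Theorem 1.1 gives an $o(\log n)$ bound on the integrality gap of the semidefinite program for Vertex Sparsest Cut with arbitrary demands. Corollary 3.1 gives the corresponding statement for hypergraphs. We prove existence only and do not analyze running times.

### 1.2 Techniques & proof overview

**Smooth functions on clusters.** We place $X$ in a convex set on which the distance to each point of $X$ is affine. This lets us differentiate. We then take a hierarchical partition whose consecutive scales differ by a power of $\log n$, and attach a smooth random function to each cluster. As in measured descent [14], the mean squared slopes of these functions telescope to $O(\log n)$.

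Their sum thus has typical slope $O(\sqrt{\log n})$, but its largest slope can be much greater. We have two remedies.

**Truncating one cut at a time.** In $L_1$, the Lipschitz constant is the largest partial derivative, and there is one partial derivative for each cut. Each evolves as a martingale. When one becomes too large near a cluster, we delete that cut from the metric before building the cluster's function. What remains is still an $L_1$ metric, and it usually retains most of any given distance. The idea of stopping a martingale of slopes comes from [5], where the slopes are the stretches of edges in a series-parallel graph.

**Making room in low dimension.** A general metric of negative type has no cuts to delete. Instead we build a map into $\mathbb R^m$ with $m\approx\sqrt{\log n}$, and project it to the line at a cost of $\sqrt m$. Each new function is added in a direction that the current derivative does not fully use, so that slopes add in squares. Adding perturbations orthogonally to the current derivative goes back to Nash, and Tao [19] used it to embed the Heisenberg group.

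Here the spare direction has to be created. We show that, given fewer than $2^m$ points of $\mathbb R^m$, some 1-Lipschitz map close to the identity contracts a direction at each of them. This handles every cluster containing more than a $2^{-m}$ fraction of its parent. A point lies in at most $m$ of the remaining clusters, so their functions can simply be added.

## 2. PRELIMINARIES

We write $A\lesssim B$ if $A$ is at most a universal constant times $B$, and $A\approx B$ if $A\lesssim B\lesssim A$. The Euclidean norm is $|\cdot|$, balls are closed, and logarithms are natural unless a base is shown.

A random vector $\xi$ is *symmetric* if $-\xi$ has the same law. Since $|a+\xi|+|a-\xi|\ge2|\xi|$, a symmetric $\xi$ satisfies
$$\mathbb E|a+\xi|\ge\mathbb E|\xi|\quad\text{for every fixed }a.\tag{1}$$
We use McShane's theorem, that a real-valued Lipschitz function extends from any subset with the same Lipschitz constant. We also use two published results.

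THEOREM 2.1 (**Padded partitions**, [3, 10]). *Let $X$ be a metric space with at most $n$ points, and let $r>0$. There is a random partition of $X$ into sets of diameter at most $r$ under which each ball of radius $t$ is split with probability $O((t/r)\log n)$.*

THEOREM 2.2 (**Random zero sets**, [7, Theorem 1]). *There are universal constants $\kappa\ge2$ and $c_0>0$ with the following property. Let $(Y,\rho)$ be a finite pseudometric space of negative type, let $\mu$ be a measure giving positive mass to each point, and let $t>0$. Put*
$$g(y,t)=1+\log\frac{\mu(B(y,\kappa t))}{\mu(B(y,t))}.$$
*There is a random nonempty set $Z\subseteq Y$ such that, whenever $\rho(x,y)\ge\kappa t$,*
$$\Pr\Big(x\in Z\ \text{ and }\ \rho(y,Z)\ge t/\sqrt{g(y,t)}\Big)\ge c_0.$$

To obtain this form from [7], identify points at distance zero, set $t=\beta\tau$ in their notation, and enlarge $\kappa$ so that $\kappa\ge1/\beta$.

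### 2.1 Convex models

Let $X$ have negative type. We place it isometrically in a compact convex subset $\Omega$ of a normed space, in one of two ways.

**The general model.** Identify $x$ with $(d(x,u))_{u\in X}\in\ell_\infty^X$, and let $\Omega$ be the convex hull of $X$. If $z=\sum_x\lambda_xx\in\Omega$ and $y\in X$, then
$$|z_u-y_u|\le\sum_x\lambda_xd(x,y)=z_y$$
for every $u$, with equality at $u=y$. Hence $\|z-y\|=z_y$.

**The cube model.** A finite $L_1$ metric is a positive combination of cut metrics. In this case we may take $X\subseteq\{0,1\}^{\mathcal I}$ and $\Omega=[0,1]^{\mathcal I}$, with norm $\|z\|=\sum_{i\in\mathcal I}w_i|z_i|$ for some weights $w_i>0$.

Call a seminorm $\|\cdot\|'\le\|\cdot\|$ *admissible* if it induces a pseudometric of negative type on $X$, and $z\mapsto\|z-y\|'$ is affine on $\Omega$ for each $y\in X$. The norm itself is admissible in both models. In the cube model, so is
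$$\|z\|_I=\sum_{i\in I}w_i|z_i|\qquad\text{for every }I\subseteq\mathcal I.$$

Derivatives $Df$ and $D^2f$ are taken in the affine hull of $\Omega$ and measured in operator norm. All estimates are asserted at points of $\Omega$. By convexity, a bound on $\|Df\|$ is a bound on the Lipschitz constant of $f$.

### 2.2 Scales and clusters

By Lemma 3.8 below, it suffices to embed subsets of the original space whose nonzero distances lie, after rescaling, in $[1,(8n)^3]$. Outside Section 3.5, $X$ denotes such a subset. We write $\delta$ for the doubling dimension of the original space.

Let $N=\max\{N_0,\lceil\log_2n\rceil\}$, where $N_0$ is a sufficiently large universal constant. Let $r_0$ be one of the twenty smallest integer powers of $N$ exceeding $N^7\operatorname{diam}X$, and set
$$r_j=r_0N^{-20j},\qquad p_j=r_j/N^2.$$
Let $J$ be the first index with $r_J<1$. Then $J\lesssim N/\log N$.

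A pair $x,y$ *has level $j$* if
$$r_j/N^7<d(x,y)\le r_j/N^6.$$
Each pair has a level for exactly one choice of $r_0$, and that level lies in $\{1,\dots,J\}$. We choose $r_0$ uniformly at random.

Apply Theorem 2.1 independently at each scale $r_j$, and let $\mathcal P_j$ be the common refinement of the partitions at scales $r_0,\dots,r_j$. Its parts are the *clusters of level $j$*. We regard clusters of different levels as distinct, so each cluster of positive level has a *parent* one level up.

For $C\in\mathcal P_j$, fix a point $u_C\in C$. Define the *core* and the *territory* of $C$ by
$$C^\circ=\{x\in C:B(x,p_j)\subseteq C\},\qquad U_C=\{z\in\Omega:\operatorname{dist}(z,C^\circ)<p_j/2\}.$$
Every point of $U_C$ is within $2r_j$ of every point of $C$.

LEMMA 2.3. *Territories of the same level are disjoint. The clusters whose territories contain a given point are nested.*

PROOF. Suppose $z\in U_C\cap U_{C'}$, where $C$ has level $j$ and $C'$ has level at least $j$. Some point of $C'$ is then within $p_j$ of $C^\circ$, and so lies in $C$. Hence $C'\subseteq C$. $\square$

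A pair $x,y$ of level $j$ is *captured by* $C\in\mathcal P_j$ if $x,y\in C^\circ$ and $x$ lies in the core of the parent of $C$. A given point misses the core of its level-$j$ cluster with probability
$$O\Big(N\sum_{l\le j}p_j/r_l\Big)=O(1/N).$$
A pair of level $j$ also has $d(x,y)\le p_j$. It follows that every pair is captured with probability at least $1/40$.

From now on we fix $r_0$ and the partitions. To prove $c_1^{\mathrm{dom}}(X)\lesssim K$, it suffices to construct a random $O(K)$-Lipschitz map $F$ such that
$$\mathbb E|F(x)-F(y)|\gtrsim d(x,y)\quad\text{for every captured pair }x,y.\tag{2}$$

## 3. EMBEDDINGS

We prove Theorem 1.2 in Sections 3.1 and 3.2, and Theorem 1.1 in Sections 3.3 and 3.4. Section 3.5 removes the restriction on the aspect ratio.

We first record a consequence. Consider a hypergraph on a vertex set $V$, with capacities $c_e\ge0$ and nonnegative demands on pairs of vertices. For $S\subseteq V$, let $\mathrm{cap}(S)$ be the capacity of the hyperedges split by $S$, and let $\mathrm{dem}(S)$ be the demand that $S$ separates.

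COROLLARY 3.1 (**Rounding for hypergraph cuts**). *Suppose the demands involve $k\ge3$ vertices. Let $d$ be a metric of negative type on $V$ with $\sum\mathrm{dem}(u,v)d(u,v)>0$. Then some $S\subseteq V$ satisfies*
$$\frac{\mathrm{cap}(S)}{\mathrm{dem}(S)}\lesssim(\log k)^{3/4}\sqrt{\log\log k}\cdot\frac{\sum_ec_e\operatorname{diam}(e)}{\sum\mathrm{dem}(u,v)\,d(u,v)}.$$

PROOF. Apply Theorem 1.1 to the $k$ terminals, and extend the resulting 1-Lipschitz map $F$ to $V$. With $S_t=\{F>t\}$, we have
$$\int\mathrm{cap}(S_t)\,dt\le\sum_ec_e\operatorname{diam}(e),\qquad\int\mathrm{dem}(S_t)\,dt=\sum\mathrm{dem}(u,v)|F(u)-F(v)|.$$
Take expectations and choose the best level set. $\square$

For hyperedges of size at most $r$, the factor obtained in [6] is $O(\sqrt{\log k\log r}\,\log\log k)$. Ours does not depend on $r$.

Both embeddings are assembled from the following functions, which we construct in Section 4.

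THEOREM 3.2 (**Cluster theorem**). *There are functions $\sigma_0,\dots,\sigma_J:\Omega\to[0,\infty)$ and a number $\Lambda\approx\sqrt N$ with*
$$\sum_{j=0}^J\sigma_j(z)^2\le\Lambda^2\quad\text{and}\quad\sigma_j(z)^2\lesssim\delta\log N\qquad\text{for all }z\in\Omega,\tag{3}$$
*such that the following holds. For every $C\in\mathcal P_j$ and every admissible seminorm $\|\cdot\|'$, there is a symmetric random smooth function $h_C:\Omega\to\mathbb R$ with these properties.*

*(a) The function $h_C$ and its derivatives vanish outside $U_C$. Moreover, $|h_C|\le r_j/N^5$ and $\|D^2h_C\|\le N^{13}/r_j$.*

*(b) For every $z\in\Omega$ and every direction $v$,*
$$|Dh_C(z)v|\le\sigma_j(z)\sqrt{\log N}\,\|v\|'+N^{-3}\|v\|.$$

*(c) For every $z$ and $v$, we have $\mathbb E|Dh_C(z)v|^2\le\sigma_j(z)^2\|v\|^2$.*

*(d) If $x,y\in C^\circ$ and $r_j/N^8\le\|x-y\|'\le r_j/N^6$, then $\mathbb E|h_C(x)-h_C(y)|\gtrsim\|x-y\|'$.*

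*There is also a smooth cutoff $\chi_C:\Omega\to[0,1]$ with $\|D\chi_C\|\lesssim1/p_j$. It equals $0$ outside $U_C$ and $1$ within distance $p_j/8$ of $C^\circ$, and its derivative vanishes on both sets.*

Properties (a) and (b) hold with probability one.

### 3.1 Subsets of L₁: Basic construction

We use the cube model. Write $\partial_i=w_i^{-1}\,\partial/\partial z_i$, so that $\|DF(z)\|=\max_i|\partial_iF(z)|$.

Start with $F_0=0$. Given $F_j$, define the set of *live* coordinates of a cluster $C\in\mathcal P_j$ by
$$I_C=\{i\in\mathcal I:|\partial_iF_j(u_C)|\le2\Lambda\}.$$
Using fresh randomness, sample $h_C$ from Theorem 3.2 with the seminorm $\|\cdot\|_{I_C}$, and put
$$F_{j+1}=F_j+\sum_{C\in\mathcal P_j}h_C.$$
The final map is $F=F_{J+1}$.

### 3.2 Subsets of L₁: Analysis

LEMMA 3.3 (**Upper bound**). *With probability one,*
$$\|F\|_{\mathrm{Lip}}\lesssim\sqrt N+\min\big\{\sqrt{N\log N},\ \sqrt\delta\,\log N\big\}.$$

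PROOF. By (a) and Lemma 2.3,
$$\|D^2F_j\|\le\sum_{l<j}N^{13}/r_l\le2N^{-7}/r_j.$$
Hence, for $C\in\mathcal P_j$ and $z\in U_C$,
$$|\partial_iF_j(z)-\partial_iF_j(u_C)|\le1.\tag{4}$$

Fix $z$ and $i$. Call a level $j$ live if $z\in U_C$ for some $C\in\mathcal P_j$ with $i\in I_C$. By (b), any other level changes the derivative $\partial_i$ at $z$ by at most $N^{-3}$. So if there is no live level, then $|\partial_iF(z)|\le1$.

Otherwise, let $j$ be the last live level. By (4), $|\partial_iF_j(z)|\le2\Lambda+1$. Applying (b) at level $j$ and at all later levels gives
$$|\partial_iF(z)|\le2\Lambda+2+\sigma_j(z)\sqrt{\log N}.$$
By (3), $\sigma_j(z)^2\lesssim\min\{N,\delta\log N\}$, and the lemma follows. $\square$

LEMMA 3.4 (**Lower bound**). *The map $F$ satisfies (2).*

PROOF. Let $x,y$ be captured by $C\in\mathcal P_j$. Each new function is symmetric given the past, so $(\partial_iF_l(u_C))_{l\ge0}$ is a martingale. At most one cluster of each level contributes to it. By (c) and (3),
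$$\mathbb E|\partial_iF_j(u_C)|^2\le\Lambda^2,\qquad\text{and therefore}\qquad\Pr(i\notin I_C)\le\tfrac14.$$
Summing over coordinates, we get $\mathbb E\big[d(x,y)-\|x-y\|_{I_C}\big]\le d(x,y)/4$. By Markov's inequality, with probability at least $1/2$,
$$d(x,y)/2\le\|x-y\|_{I_C}\le d(x,y).$$
This event is determined by $F_j$, and when it occurs, (d) applies.

The other functions of level $j$ vanish at $x$ and $y$. Conditioning on the past and using (1), we obtain
$$\mathbb E|F_{j+1}(x)-F_{j+1}(y)|\ge\mathbb E|h_C(x)-h_C(y)|\gtrsim d(x,y).$$
Finally, (a) gives $|F-F_{j+1}|\le r_{j+1}\le N^{-13}d(x,y)$ everywhere. This is negligible when $N_0$ is large. $\square$

Lemmas 3.3 and 3.4, together with Lemma 3.8, prove Theorem 1.2.

### 3.3 Negative type: Basic construction

We use the general model. Sample all the functions $h_C$ independently, with $\|\cdot\|'=\|\cdot\|$. Let $m=\lceil\sqrt N\rceil$.

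Call a cluster $C$ with parent $P$ *large* if $|C|>2^{-m}|P|$, and *small* otherwise. Every cluster has fewer than $2^m$ large children. Since $n\le2^N$, a nested sequence of clusters contains at most $N/m\le m$ small ones. For the small clusters we use the map
$$H=\sum_{C\text{ small}}h_C.$$

For the large clusters we need the next lemma, which is proved in Section 5.

LEMMA 3.5 (**Squeezing**). *Let $Y\subseteq\mathbb R^m$ have fewer than $2^m$ points, and let $\ell>0$. There is a smooth 1-Lipschitz map $\Psi:\mathbb R^m\to\mathbb R^m$ such that*

1. *$|\Psi(y)-y|\le4m^{3/2}\ell$ and $\|D^2\Psi(y)\|\le4m^{5/2}/\ell$ for all $y\in\mathbb R^m$, and*
2. *for each $y\in Y$, the matrix $D\Psi(y)$ has a singular value at most $1/2$.*

Call a large cluster *active* if it meets the core of its parent. If $C\in\mathcal P_{j+1}$ is active with parent $P$, then $U_C$ lies within $2r_{j+1}\le p_j/8$ of $P^\circ$. Thus $U_C\subseteq U_P$, and on $U_C$ we have $\chi_P=1$ and $D\chi_P=0$.

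We define maps $G_j:\Omega\to\mathbb R^m$, starting with $G_0=0$. Suppose that $G_j$ is given, where $j<J$. For each $P\in\mathcal P_j$, apply Lemma 3.5 with
$$Y=\{G_j(u_C):C\text{ is an active child of }P\},\qquad\ell=r_j/N^{10}.$$
The resulting map $\Psi_P$ satisfies
$$|\Psi_P(y)-y|\le r_j/N^9,\qquad\|D^2\Psi_P\|\le N^{12}/r_j.\tag{5}$$

For an active child $C$ of $P$, let $A_C=D\Psi_P(G_j(u_C))$. Choose a unit eigenvector $\nu_C$ of $A_CA_C^T$ with eigenvalue at most $1/4$. Then $A_CA_C^T+\frac14\nu_C\nu_C^T\preceq I$, which means that
$$\big|A_Ca+\tfrac12b\,\nu_C\big|^2\le|a|^2+b^2\qquad(a\in\mathbb R^m,\ b\in\mathbb R).\tag{6}$$
Now set
$$G_{j+1}=G_j+\sum_{P\in\mathcal P_j}\chi_P\cdot(\Psi_P\circ G_j-G_j)+\frac12\sum_{C\in\mathcal P_{j+1}\text{ active}}h_C\,\nu_C,$$
and let $G=G_J$.

### 3.4 Negative type: Analysis

LEMMA 3.6 (**Upper bound**). *With probability one,*
$$\|H\|_{\mathrm{Lip}}\lesssim\sqrt{mN\log N}\qquad\text{and}\qquad\|G\|_{\mathrm{Lip}}\lesssim\sqrt{N\log N}.$$

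PROOF. By Lemma 2.3, a point lies in the territories of at most $m$ small clusters, all of different levels. The bound for $H$ follows from (b), (3), and the Cauchy–Schwarz inequality.

For $G$, we show by induction that
$$\|DG_j(z)\|\le\Big(\log N\sum_{l\le j}\sigma_l(z)^2\Big)^{1/2}+jN^{-2}\qquad(z\in\Omega).\tag{7}$$
The right side is at most $N$, so in the inductive step we may assume that $G_j$ is $N$-Lipschitz. It suffices to prove
$$\|DG_{j+1}(z)\|\le\big(\|DG_j(z)\|^2+\sigma_{j+1}(z)^2\log N\big)^{1/2}+N^{-2}.\tag{8}$$
If $z$ lies in no territory of level $j$, the derivative is unchanged. Otherwise, let $z\in U_P$ with $P\in\mathcal P_j$. There are two cases.

1. *The point $z$ is not in the territory of an active child of $P$.* At $z$ we have
$$DG_{j+1}=\big((1-\chi_P)I+\chi_P\,D\Psi_P(G_j)\big)DG_j+(\Psi_P(G_j)-G_j)\,D\chi_P.$$
The matrix multiplying $DG_j$ is a convex combination of contractions. By (5), the last term has norm $O(N^{-7})$. This proves (8).

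2. *The point $z$ lies in $U_C$ for an active child $C$.* Here
$$DG_{j+1}(z)=D\Psi_P(G_j(z))\,DG_j(z)+\tfrac12\nu_C\,Dh_C(z).$$
Since $|G_j(z)-G_j(u_C)|\le2Nr_{j+1}$, the bound (5) gives $\|D\Psi_P(G_j(z))-A_C\|\le2N^{-7}$. Replacing this matrix by $A_C$ therefore changes $DG_{j+1}(z)$ by at most $2N^{-6}$. Now (6) and (b) give (8).

The bound for $G$ follows from (7) and (3). $\square$

LEMMA 3.7 (**Lower bound**). *Every captured pair satisfies*
$$\mathbb E|H(x)-H(y)|+\mathbb E|G(x)-G(y)|\gtrsim d(x,y).$$

PROOF. Let $x,y$ be captured by $C\in\mathcal P_j$. By (d), $\mathbb E|h_C(x)-h_C(y)|\gtrsim d(x,y)$. If $C$ is small, condition on the other summands of $H$ and apply (1).

If $C$ is large, then it is active, because $x$ lies in the core of its parent. We can write
$$G_j(x)-G_j(y)=a+\tfrac12\big(h_C(x)-h_C(y)\big)\nu_C,$$
where $a$ and $\nu_C$ depend only on functions of level less than $j$. By (1), $\mathbb E|G_j(x)-G_j(y)|\gtrsim d(x,y)$.

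By (5) and (a), $|G_{l+1}-G_l|\le2r_l/N^9$ for every $l$. Hence
$$|G-G_j|\le3r_j/N^9\le3N^{-2}d(x,y),$$
which is negligible. $\square$

Let $\varepsilon\in\{-1,1\}^m$ be uniform and independent of everything else. Take $F=H$ or $F=\langle G,\varepsilon\rangle$, each with probability $1/2$. By Lemma 3.6,
$$\|F\|_{\mathrm{Lip}}\lesssim\sqrt{mN\log N}\approx N^{3/4}\sqrt{\log N}.$$
Khintchine's inequality gives $\mathbb E|\langle a,\varepsilon\rangle|\gtrsim|a|$, so Lemma 3.7 yields (2). Together with Lemma 3.8, this proves Theorem 1.1.

### 3.5 Reduction to polynomial aspect ratio

The *aspect ratio* of a finite metric space is its diameter divided by its least nonzero distance. We use the standard device of contracting short distances (see, e.g., [15]).

LEMMA 3.8. *Let $X$ be an $n$-point metric space and $K\ge1$. If $c_1^{\mathrm{dom}}(Y)\le K$ for every $Y\subseteq X$ of aspect ratio at most $(8n)^3$, then $c_1^{\mathrm{dom}}(X)\lesssim K$.*

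PROOF. The distance to a uniformly random point shows that $c_1^{\mathrm{dom}}(X)\le n$, so assume $K\le n$. Put $\Delta_b=(8n)^b$ for $b\in\mathbb Z$. We build a map $F_b$ for the pairs with $\Delta_b\le d(x,y)<\Delta_{b+1}$.

Let $s=\Delta_{b-2}$. Let $d_b$ be the shortest-path pseudometric obtained by setting all distances at most $s$ to zero. Then $d-ns\le d_b\le d$. Let $Y$ be a maximal $2ns$-separated subset of $X$, so that $d\le2d_b$ on $Y$.

Join two points of $Y$ if their distance is at most $2\Delta_{b+1}$. Each connected component has aspect ratio at most $\Delta_{b+1}/s=(8n)^3$. Embed each component by the hypothesis, and compose with the sawtooth map
$$t\mapsto\operatorname{dist}(t+\omega,\,4\Delta_{b+1}\mathbb Z),$$
where $\omega$ is uniform over one period. This map is 1-Lipschitz and takes values in $[0,2\Delta_{b+1}]$. In expectation, it retains at least half of any difference of size at most $2\Delta_{b+1}$.

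Different components are more than $2\Delta_{b+1}$ apart, so the resulting map is 1-Lipschitz on all of $Y$. It is therefore 2-Lipschitz for $d_b$. Extend it to a map $F_b:X\to[0,2\Delta_{b+1}]$ that is 2-Lipschitz for $d_b$.

If $\Delta_b\le d(x,y)<\Delta_{b+1}$, then the points of $Y$ nearest to $x$ and $y$ lie in one component, at distance between $d(x,y)/2$ and $2\Delta_{b+1}$. Thus
$$\mathbb E|F_b(x)-F_b(y)|\ge\frac{d(x,y)}{4K}-8ns\ge\frac{d(x,y)}{8K}.$$

Let $F=\sum_b\varepsilon_bF_b$ with independent uniform signs, where the sum runs over the finitely many $b$ whose range contains a distance. The lower bound persists by (1).

For any pair, $|F_b(x)-F_b(y)|\le2\min\{d(x,y),\Delta_{b+1}\}$, and this difference vanishes when $\Delta_{b-2}\ge d(x,y)$. Summing over $b$ shows that $F$ is $O(1)$-Lipschitz. $\square$

## 4. THE CLUSTER THEOREM

We now prove Theorem 3.2. The first step is a smooth indicator for a union of balls, whose slope depends only on the nearby radii.

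LEMMA 4.1 (**Smooth indicators**). *Let $\|\cdot\|'$ be admissible, let $A\subseteq X$ and $s>0$, and let $s_y\in[s/N,s]$ for $y\in A$. There is a smooth $b:\Omega\to[0,1]$ with $\|D^2b\|\lesssim N^3/s^2$ such that the following hold.*

1. *If $\|z-y\|'\le s_y/8$ for some $y\in A$, then $b(z)=1$ and $Db(z)=0$.*
2. *If $\|z-y\|'\ge3s_y/8$ for all $y\in A$, then $b$ and its derivatives vanish at $z$.*
3. *For all $z$ and $v$, with the convention $\max\emptyset=0$,*
$$|Db(z)v|\lesssim\|v\|'\max\{1/s_y:y\in A,\ \|z-y\|'\le s_y/2\}.$$

PROOF. If $A$ is empty, take $b=0$. Otherwise let $a_y(z)=\|z-y\|'/s_y$. This function is affine and satisfies $|Da_y\,v|\le\|v\|'/s_y$. Put
$$a=-\frac1{16N}\log\sum_{y\in A}e^{-16Na_y},$$
so that $\min_ya_y-\frac1{16}\le a\le\min_ya_y$. Let $b=\eta(a)$, where $\eta:\mathbb R\to[0,1]$ is a fixed smooth function equal to $1$ on $(-\infty,\frac18]$ and to $0$ on $[\frac14,\infty)$. Items 1 and 2 follow.

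Let $\pi_y$ be the probability weights proportional to $e^{-16Na_y(z)}$. Then $Da$ is the mean of $Da_y$ under $\pi$, and $D^2a$ is $-16N$ times its covariance. Since $\|Da_y\|\le N/s$, the bound on $D^2b$ follows.

For item 3 we may assume that $\min_ya_y(z)<3/8$. The points with $a_y(z)>1/2$ then have total weight at most $ne^{-2N}\le1/N$. They contribute at most $\|v\|'/s$ to $|Da(z)v|$, and $1/s$ is at most the stated maximum. The remaining points are those in the maximum. $\square$

PROOF OF THEOREM 3.2. For $z\in\Omega$, let
$$n_j(z)=\max\big\{1,\ |\{x\in X:\|z-x\|\le2r_j\}|\big\}.$$
For a large universal constant $K_0$, define
$$\sigma_j(z)^2=K_0\Big(\log N+\min\Big\{\log\frac{n_j(z)}{n_{j+1}(z)},\ \delta\log N\Big\}\Big).$$
The logarithms of the ratios telescope to at most $\log n$, and $J\lesssim N/\log N$. This proves (3).

**Construction.** Fix $C\in\mathcal P_j$ and write $r=r_j$. Let $\chi_C$ be given by Lemma 4.1 for the full norm, with $A=C^\circ$ and $s_y=s=p_j$. It has the stated properties, and $\|D^2\chi_C\|\lesssim N^7/r^2$.

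Let $W$ be a maximal $(r/N^9)$-separated subset of $(C,d)$. The doubling property gives $\log|W|\lesssim\delta\log N$. Let $\mu$ be the sum of the uniform probability measures on $C$ and on $W$. Let $T$ be the set of powers of two in $[r/N^9,r/N^6]$, so that $|T|\lesssim\log N$.

Equip $C$ with the pseudometric $\rho(x,y)=\|x-y\|'$. Since $\rho\le d$, every $\rho$-ball of radius $t\in T$ has measure at least $1/|W|$. For each $t\in T$, sample $Z_t$ from Theorem 2.2 for $(C,\rho,\mu)$, and put
$$s_{y,t}=t/\sqrt{g(y,t)}\in[t/N,t],\qquad A_t=\{y\in C:\rho(y,Z_t)\ge s_{y,t}\}.$$
Let $b_t$ be given by Lemma 4.1 for $\|\cdot\|'$, the set $A_t$, and these radii. With independent uniform signs $\varepsilon_t$, define
$$f=\sum_{t\in T}\varepsilon_t\,t\,b_t,\qquad h_C=\chi_Cf.$$
The function $h_C$ is symmetric.

**Slopes.** Fix $z\in U_C$ and set
$$V(s)=\max\big\{1/|W|,\ \mu\{y\in C:\|z-y\|'\le s\}\big\}.$$
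This function is nondecreasing and at most $2$. If $y\in C$ and $\|z-y\|'\le t/2$, then
$$g(y,t)\le\gamma_t:=1+\log\frac{V(2\kappa t)}{V(t/2)}.$$
Item 3 of Lemma 4.1 therefore gives
$$|t\,Db_t(z)v|\lesssim\sqrt{\gamma_t}\,\|v\|'.\tag{9}$$
The intervals $[t/2,2\kappa t]$, for $t\in T$, have bounded overlap. Hence
$$\sum_{t\in T}\gamma_t\lesssim\log N+\log\frac2{V_0},\qquad\text{where }V_0=V\big(r/(2N^9)\big).$$

We bound $V_0$ from below in two ways. By definition, $V_0\ge1/|W|\ge1/|C|$. Next, every point of $X$ within $2r_{j+1}$ of $z$ is within $p_j$ of $C^\circ$, and so belongs to $C$. It follows that
$$V_0\ge\frac{n_{j+1}(z)}{|C|}\ge\frac{n_{j+1}(z)}{n_j(z)}.$$
Together these bounds give $\sum_t\gamma_t\lesssim\sigma_j(z)^2/K_0$.

From (9), the Cauchy–Schwarz inequality, and the independence of the signs, we obtain
$$|Df(z)v|^2\lesssim\log N\sum_t\gamma_t\,(\|v\|')^2,\qquad\mathbb E|Df(z)v|^2\lesssim\sum_t\gamma_t\,\|v\|^2.$$
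Also $|f|\le2r/N^6$, so $\|f\,D\chi_C\|\lesssim N^{-4}$. Since $Dh_C=\chi_CDf+f\,D\chi_C$, properties (b) and (c) follow when $K_0$ is large enough.

**Size and smoothness.** On $U_C$ we have $\|Df\|\le N$ and
$$\|D^2f\|\lesssim\sum_{t\in T}N^3/t\lesssim N^{12}/r.$$
The product rule gives $\|D^2h_C\|\lesssim N^{12}/r$. Together with the bound on $|f|$ and the properties of $\chi_C$, this proves (a).

**Separation.** Let $x,y$ be as in (d), so that $\chi_C(x)=\chi_C(y)=1$. Choose a power of two $t$ with $\kappa t\le\rho(x,y)<2\kappa t$. Since $N\ge2\kappa$, it belongs to $T$.

With probability at least $c_0$, we have $x\in Z_t$ and $y\in A_t$. On this event $b_t(y)=1$. Also $b_t(x)=0$, because $\rho(x,y')\ge s_{y',t}$ for every $y'\in A_t$. Applying (1) to the sign $\varepsilon_t$ gives
$$\mathbb E|h_C(x)-h_C(y)|\ge c_0t\gtrsim\rho(x,y).\qquad\square$$

## 5. THE SQUEEZING LEMMA

It remains to prove Lemma 3.5. We use the dimension count of the polynomial method. We also use the observation, familiar from the theory of amoebas [18], that no term of a vanishing sum can outweigh all the others.

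LEMMA 5.1. *If $Y\subseteq\mathbb R^m$ and $|Y|<2^m$, then there is a smooth $\varphi:\mathbb R^m\to\mathbb R$ with*
$$|\nabla\varphi|\le\sqrt m,\qquad0\preceq D^2\varphi\preceq mI,\qquad\|D^3\varphi\|\le m^{3/2},$$
*such that $\operatorname{tr}D^2\varphi(y)\ge1/4$ for every $y\in Y$.*

PROOF. The homogeneous linear system
$$\sum_{p\in\{0,1\}^m}a_pe^{\langle p,y\rangle}=0\qquad(y\in Y)\tag{10}$$
has more unknowns than equations. Take a nonzero solution and let
$$\varphi(y)=\log\sum_p|a_p|e^{\langle p,y\rangle}.$$

Let $\pi_y$ be the probability measure on $\{0,1\}^m$ with weights proportional to $|a_p|e^{\langle p,y\rangle}$. The first three derivatives of $\varphi$ at $y$ are the mean, the covariance, and the third central moment of $\pi_y$. The cube has diameter $\sqrt m$, which gives the three uniform bounds.

If $y\in Y$, then (10) shows that $\pi_y$ has no atom of mass greater than $1/2$. Two independent samples $p,p'$ thus differ with probability at least $1/2$. Therefore
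$$\operatorname{tr}D^2\varphi(y)=\tfrac12\mathbb E|p-p'|^2\ge\tfrac14.\qquad\square$$

PROOF OF LEMMA 3.5. By scaling, assume that $\ell=1$. With $\varphi$ as above, let $S(y)=y-\nabla\varphi(y)/m$. Then $0\preceq DS\preceq I$, so $S$ is 1-Lipschitz. It moves points by at most $m^{-1/2}$, and $\|D^2S\|\le\sqrt m$. For $y\in Y$,
$$0\le\det DS(y)\le\exp\big(-\operatorname{tr}D^2\varphi(y)/m\big)\le e^{-1/(4m)}.$$

Let $\Psi$ be a composition of $4m^2$ such maps, each constructed for the image of $Y$ under the preceding ones. Then $\Psi$ is 1-Lipschitz and moves points by at most $4m^{3/2}$. Bounds on second derivatives add under composition of 1-Lipschitz maps, so $\|D^2\Psi\|\le4m^{5/2}$.

Finally, $0\le\det D\Psi(y)\le e^{-m}$ for each $y\in Y$. Hence $D\Psi(y)$ has a singular value at most $1/e<1/2$. $\square$

Our bounds leave the following problem open, even for general subsets of $L_1$.

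QUESTION 2. *Is $c_1^{\mathrm{dom}}(X)=O(\sqrt{\log n})$ for every $n$-point metric of negative type?*

## 6. REFERENCES

[1] S. Arora, J. R. Lee, and A. Naor. Euclidean distortion and the sparsest cut. *J. Amer. Math. Soc.*, 21(1):1–21, 2008.

[2] S. Arora, S. Rao, and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *J. ACM*, 56(2), 2009.

[3] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In *37th Annual Symposium on Foundations of Computer Science*, 1996.

[4] J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*, 52(1-2):46–52, 1985.

[5] B. Brinkman, A. Karagiozova, and J. R. Lee. Vertex cuts, random walks, and dimension reduction in series-parallel graphs. In *39th Annual ACM Symposium on Theory of Computing*, 2007.

[6] T-H. H. Chan, A. Louis, Z. G. Tang, and C. Zhang. Spectral properties of hypergraph Laplacian and approximation algorithms. *J. ACM*, 65(3), 2018.

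[7] A. Chang, A. Naor, and K. Ren. Random zero sets with local growth guarantees. arXiv:2410.21931, 2024.

[8] S. Chawla, A. Gupta, and H. Räcke. Embeddings of negative-type metrics and an improved approximation to generalized sparsest cut. *ACM Trans. Algorithms*, 4(2), 2008.

[9] P. Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Ark. Mat.*, 8:103–105, 1969.

[10] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. System Sci.*, 69(3):485–497, 2004.

[11] U. Feige, M. T. Hajiaghayi, and J. R. Lee. Improved approximation algorithms for minimum weight vertex separators. *SIAM J. Comput.*, 38(2):629–657, 2008.

[12] A. Gupta, R. Krauthgamer, and J. R. Lee. Bounded geometries, fractals, and low-distortion embeddings. In *44th Annual Symposium on Foundations of Computer Science*, pages 534–543, 2003.

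[13] A. Gupta, I. Newman, Y. Rabinovich, and A. Sinclair. Cuts, trees and $\ell_1$-embeddings of graphs. *Combinatorica*, 24(2):233–269, 2004.

[14] R. Krauthgamer, J. R. Lee, M. Mendel, and A. Naor. Measured descent: A new embedding method for finite metrics. *Geom. Funct. Anal.*, 15(4):839–858, 2005.

[15] J. Matoušek. On the distortion required for embedding finite metric spaces into normed spaces. *Israel J. Math.*, 93:333–344, 1996.

[16] J. Matoušek and Y. Rabinovich. On dominated $\ell_1$ metrics. *Israel J. Math.*, 123:285–301, 2001.

[17] OpenAI. Planar graph metrics embed into $L_1$ with constant distortion. Preprint, github.com/openai/math, 2026.

[18] K. Purbhoo. A Nullstellensatz for amoebas. *Duke Math. J.*, 141(3):407–445, 2008.

[19] T. Tao. Embedding the Heisenberg group into a bounded-dimensional Euclidean space with optimal distortion. *Rev. Mat. Iberoam.*, 37(1):1–44, 2021.
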